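# Serving almost all nodes with minimum power: intersecting families and a log log n threshold

Claude

*Autonomous unpublished manuscript*

**Abstract.** The power of a directed graph with edge costs is the sum, over its nodes, of the largest cost of an edge leaving the node. Broadcasting from a root to all $n$ nodes with minimum power has approximation threshold $\Theta(\ln n)$. We ask how much of this loss remains if $\varepsilon n$ nodes may be left out, with power still measured against the optimum for all nodes. For every fixed $\varepsilon\in(0,1)$ the answer is $\Theta(\ln\ln n)$. For $\varepsilon=(\ln n)^{-a}$ with fixed $a\ge1$, it is exactly $(1+a\pm o(1))\ln\ln n$. Our algorithm is randomized, and the lower bounds assume that NP has no randomized quasi-polynomial time algorithms. The algorithm applies to any intersecting set-family given by a standard oracle, and hence to increasing directed edge-connectivity by one.

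## 1. Introduction and preliminaries

In a wireless network one transmission reaches every station in range, so a station pays only for its most expensive outgoing link. Accordingly, in a directed graph with non-negative edge costs, the *power* $p(I)$ of an edge set $I$ is the sum over all nodes $u$ of the maximum cost of an edge of $I$ leaving $u$ (zero if there is none). All graphs below are directed, and $n\ge16$ is the number of nodes.

A graph is *$\ell$-edge-outconnected from $r$* if every other node can be reached from $r$ by $\ell$ edge-disjoint paths. We consider the following problem.

**Min-Power $(\ell,\ell+1)$-Edge-Outconnectivity Augmentation**
*Instance:* A graph $G_0$ that is $\ell$-edge-outconnected from $r$, and a set $E$ of candidate edges with costs.
*Objective:* Find a min-power $I\subseteq E$ such that $G_0+I$ is $(\ell+1)$-edge-outconnected from $r$.

The case $\ell=0$ is the broadcast problem, also called Min-Power Arborescence. In Min-Power $(\ell,\ell+1)$-Edge-Connectivity Augmentation, paths are required between all ordered pairs. Instances are assumed feasible, and $\mathsf{opt}$ is the optimal value.

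Calinescu et al. [2] gave a $2H(n)$-approximation for broadcast, where $H(n)$ is the $n$th harmonic number. Nutov [15] obtained ratios $3H(n)$ and $3H(n)+1$ for the two augmentation problems. A logarithm is unavoidable, since the problems contain Set-Cover.

In Set-Cover, however, the logarithm is spent on the last few elements: the greedy algorithm covers 99% of them at cost $O(\mathsf{opt})$. The algorithm of [15] looks similar, as it eliminates a constant fraction of the minimal violated sets at cost $O(\mathsf{opt})$. But eliminating such a set may only attach it to another violated set, and no node need gain connectivity until the very end. So we ask: *how much power is needed to serve 99% of the nodes?* For $0<\varepsilon<1$ let
$$L=L(n,\varepsilon)=\ln\ln n+\max\{\ln\ln n,\ \ln(1/\varepsilon)\}.$$

**Theorem 1.1.** *For each of the two augmentation problems, a randomized algorithm computes in expected polynomial time a set $I\subseteq E$ with $p(I)\le(L+O(\sqrt L))\cdot\mathsf{opt}$ such that all but at most $\varepsilon n$ nodes are reached in $G_0+I$ by $\ell+1$ edge-disjoint paths from $r$ (respectively, from every other node).*

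**Theorem 1.2.** *Let either $\varepsilon\in(0,1)$ be a constant and $\kappa=1-\varepsilon$, or $\varepsilon=(\ln n)^{-a}$ for a constant $a>0$ and $\kappa=1+a$. Let $\kappa'<\kappa$ be a constant. Unless* $\mathrm{NP}\subseteq\mathrm{BPTIME}(n^{\mathrm{polylog}\,n})$, *no randomized polynomial time algorithm for Min-Power Arborescence finds, with probability at least $2/3$, an edge set of power at most $\kappa'\ln\ln n\cdot\mathsf{opt}$ that leaves at most $\varepsilon n$ nodes unreachable from $r$.*

For $\varepsilon=(\ln n)^{-a}$ with $a\ge1$, the two theorems agree in the leading constant. For constant $\varepsilon$ they place that constant between $1-\varepsilon$ and $2$; we do not determine it.

Theorem 1.1 follows from a result on set-families. A family $\mathcal F\subseteq2^V$ is *intersecting* if it contains $X\cap Y$ and $X\cup Y$ whenever $X,Y\in\mathcal F$ intersect. An edge *covers* $X$ if it enters $X$. The members of $\mathcal F$ not covered by an edge set $I$ form an intersecting family $\mathcal F_I$.

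**Definition 1.1.** An edge set *serves* a node $v$ if it covers every member of $\mathcal F$ that contains $v$.

**Min-Power Set-Family Edge-Cover**
*Instance:* A set-family $\mathcal F$ on $V$, and an edge set $E$ with costs that covers $\mathcal F$.
*Objective:* Find a min-power $I\subseteq E$ that serves all nodes.

We need only the first of the two oracle assumptions made in [15].

**Assumption 1.** Given an edge set $I$ on $V$ and $u,v\in V$, one can find in polynomial time the minimal member of $\{X\in\mathcal F_I: v\in X,\ u\notin X\}$, or decide that there is none.

Let $\mathsf{opt}^*\le\mathsf{opt}$ be the value of the linear relaxation (1) in Section 3.

**Theorem 1.3.** *Let $\mathcal F$ be intersecting and satisfy Assumption 1, and let $0<\varepsilon<1$.*

(i) *In polynomial time one can sample $I\subseteq E$ with $\mathbb E\,p(I)\le(L+O(\sqrt L))\cdot\mathsf{opt}^*$ so that each node is served with probability at least $1-\varepsilon$.*

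(ii) *In expected polynomial time one can find $I\subseteq E$ with $p(I)\le(L+O(\sqrt L))\cdot\mathsf{opt}^*$ that serves all but at most $\varepsilon n$ nodes.*

With $\varepsilon=1/(2n)$ all nodes are served. Thus the ratio $3H(n)$ of [15] also improves to a randomized $\ln n+O(\sqrt{\ln n})$.

To our knowledge, no $o(\ln n)$ bound was known even for broadcasting to half of the nodes. The greedy algorithms of [2,15] follow Klein and Ravi [13]; see [10] for better constants in related undirected problems. Logarithmic bounds relative to the linear relaxation appear in work on quasi-bipartite Directed Steiner Tree [8] and its higher-connectivity version [3]. All of these connect every terminal.

Work on partial connected domination [12] and directed connected coverage [4] compares with the best *partial* solution. In our setting that benchmark would include the partial version of Directed Steiner Tree, and Directed Steiner Tree has no deterministic polynomial time polylogarithmic approximation under the Satisfiability Hypothesis [1]. It is therefore important that our benchmark serves all nodes.

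Our algorithm combines randomized rounding with dual growth in the style of Edmonds [6] and Frank [7]. After sampling the fractional solution at rate about $L$, too many violated sets may remain to repair them all. We grow only sets that contain *tokens*, which are random nodes that become sparser at each of $O(\ln n)$ cost scales. Growth is local, so a given node is abandoned at a given scale with probability about $e^{-L}$. The main difficulty is to pay for growth once, rather than once per scale, even though the growing sets overlap (an obstacle also discussed in [8]). The lower bound composes Set-Cover along a tree with geometrically decreasing costs, an idea borrowed from Halperin and Krauthgamer [11].

Section 2 describes the growth procedure. Theorems 1.3, 1.1 and 1.2 are proved in Sections 3, 4 and 5, respectively.

**Notation.** The *star* with *tail* $u$ and cost $\pi$ consists of all edges of $E$ that leave $u$ and cost at most $\pi$, where $\pi$ is the cost of some edge leaving $u$. We write $c(S)$ for the cost of a star $S$. A star *enters* $X$ if one of its edges does, and its *heads* are the heads of its edges.

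## 2. Growing sets around tokens

Throughout this section $\mathcal F$ is intersecting. We regard every ordered pair $uv$ of distinct nodes as a virtual edge with a weight $w(uv)\in\{0,1,2,\dots,\infty\}$. Let $Z$ be the set of pairs of weight zero.

A node is *open* if $Z$ does not serve it. For an open node $v$, let $A(v)$ be the unique minimal member of $\mathcal F_Z$ containing $v$. The *class* of $v$ is
$$K(v)=\{u\in A(v):A(u)=A(v)\}.$$
These sets are computable under Assumption 1. The following is immediate from the definitions.

**Fact 2.1.** *If $u\in A(v)$ then $A(u)\subseteq A(v)$. The classes partition the open nodes, and a member of $\mathcal F_Z$ that meets $K(v)$ contains $A(v)$. As $Z$ grows, $A(v)$ grows for as long as $v$ is open, and the nodes of a class either stay in a common class or become served together.*

**Definition 2.1.** Let $T\subseteq V$ be a set of *tokens*. A set $A(v)$ is a *source* if it contains a token and all its tokens lie in $K(v)$. In a *round*, simultaneously for every source $A$ with class $K$, we set
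$$w(uv)\leftarrow\min_{h\in A}w(uh)-1\qquad\text{for all }v\in K,\ u\notin A.$$

Since $Z$ does not cover $A$, the new weights are non-negative. Weights never increase, so $Z$ only grows. Distinct sources have disjoint classes and share no token, but they may overlap in other nodes.

**Lemma 2.2.** *Every set $A(v)$ that contains a token contains a source. While $T$ is fixed, each source contains a source of the preceding round, and the number of sources does not increase.*

*Proof.* For the first statement, choose a token $z\in A(v)$ with $A(z)$ minimal. A source equals $A(z)$ for one of its tokens $z$. It contains the set $A(z)$ of the preceding round, and hence a source of that round. Distinct sources share no token, so they contain distinct earlier sources. □

A *run* is a sequence of rounds, in which the token set may change from round to round. The next lemma converts a run into a solution. Its uncrossing step is standard; compare [15, Corollary 2.5].

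**Lemma 2.3.** *Let $Y$ be the sum, over the rounds of a run, of the number of sources. Let $D$ be the set of nodes served by $Z$ at the end. In time polynomial in the input and the number of rounds, one can find a set of pairs that serves $D$ and has initial weight at most $Y$.*

*Proof.* Start with $J$ equal to the final set $Z$, and undo the rounds in reverse order. We keep $J$ serving $D$, and show that undoing a round raises its weight by at most the number of sources in that round.

Let $w$ and $Z$ refer to the start of the round being undone. Add $Z$ to $J$, at no cost. Then delete pairs of $J\setminus Z$ for as long as $D$ remains served.

Let $A$ be a source with class $K$. We claim that at most one pair of $J\setminus Z$ has its head in $K$. Suppose that $e$ and $e'$ are two such pairs. By minimality there are members $W,W'$ that meet $D$ and are entered in $J$ only by $e$ and only by $e'$, respectively. Both are uncovered by $Z$ and meet $K$, so both contain $A$. Hence $W\cup W'$ is a member that meets $D$, and some pair of $J$ enters it. This pair enters $W$ or $W'$, so we may assume it is $e$. But then the tail of $e$ is outside $W'$ and its head is inside, so $e$ enters $W'$. This is a contradiction.

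If the round modified the weight of the remaining pair $uv$ with $v\in K$, replace it by $uh$, where $h\in A$ attains the minimum in Definition 2.1. A member of $\mathcal F_Z$ entered by $uv$ contains $A$, so it is also entered by $uh$. Thus $D$ is still served, and the weight rises by at most one per source. □

Now suppose that stars have integer costs, and that $w(uh)\le c(S)$ for every edge $uh$ of every star $S$.

**Lemma 2.4.** *Consider $d$ consecutive rounds with the same tokens. Suppose that $A(v)$ contains a token at their start, and that $v$ is open at their end. Then the final set $A(v)$ contains a chain $B_1\subseteq\dots\subseteq B_d$ in which $B_i$ is a source of round $i$. Moreover:*

(i) *If a star $S$ enters $B_i$ and $i+c(S)\le d$, then its tail lies in $B_{i+c(S)}$.*

(ii) *Each star $S$ enters $B_i$ for at most $c(S)$ indices $i$.*

*Proof.* Choose $B_d,\dots,B_1$ in this order, using Lemma 2.2. Let $u$ be the tail of $S$. If $u\notin B_i$, let $\omega_i$ be the minimum of $w(uh)$ over $h\in B_i$ at the start of round $i$. Then $\omega_i\ge1$, and $\omega_i\le c(S)$ if $S$ enters $B_i$.

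The class of $B_i$ lies in $B_{i+1}$. Hence $\omega_{i+1}\le\omega_i-1$ whenever $u\notin B_{i+1}$. This gives (i), and (ii) follows by considering the first set that $S$ enters. □

The last property we need is that growth is local.

**Lemma 2.5.** *Consider two runs with the same number of rounds, and a member $A$ that is uncovered at the end of the first run. Suppose that the runs have the same initial weights on pairs with head in $A$, and the same tokens inside $A$ in every round. Then each $h\in A$ is open at the end of both runs, with the same set $A(h)$.*

*Proof.* We show by induction that the weights of pairs with head in $A$ agree after every round. If they agree, then the same members contained in $A$ are uncovered in both runs, and $A$ is one of them. So for $h\in A$, the set $A(h)\subseteq A$ and the class $K(h)$ agree.

Whether $A(h)$ is a source depends only on these sets and on the tokens in $A$. The update for head $h$ uses only pairs with head in $A(h)$. Hence the weights agree after the next round as well. □

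## 3. Serving almost all nodes (Proof of Theorem 1.3)

We use the following relaxation, with a variable for each star:
$$\mathsf{opt}^*=\min\Big\{\sum_S c(S)x_S\ :\ \sum_{S\text{ enters }X}x_S\ge1\ \ \forall X\in\mathcal F,\quad x\ge0\Big\}.\tag{1}$$
The *mass* of a set of stars is the sum of their values $x_S$.

The mass entering $X$ is a submodular function of $X$. To separate, we minimize it over each ring family $\{X\in\mathcal F:v\in X,\ u\notin X\}$. Assumption 1 gives the minimal member of this family and, with $I=\{bv\}$, its minimal member containing any given $b\neq v$. So an optimal $x$ can be found in polynomial time [9].

If $\mathsf{opt}^*=0$, the edges of cost zero cover $\mathcal F$. Otherwise, divide all edge and star costs by $\mathsf{opt}^*/n$ and round them down. An edge set of power $P$ in the new costs has power at most $(P/n+1)\,\mathsf{opt}^*$ in the old ones. From now on costs are integers and
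$$q(V)\le n,\qquad\text{where }q(U)=\sum_{S\text{ with tail in }U}c(S)x_S.$$
It suffices to achieve expected power $(L+O(\sqrt L))\,n$.

Let $m=\lceil\log_2n\rceil$, and let $s\ge2$ be the least integer with $e^{s^2}\ge m\cdot\max\{m,1/\varepsilon\}$. Then $s^2=L+O(\sqrt L)$. Put
$$t=s^2+4s,\qquad\gamma=1/s,\qquad\Lambda=4st,\qquad\eta=e^{-s^2-s},\qquad d_j=2^{j+2}.$$
These parameters satisfy
$$e^{-t(1-\gamma)}\le\eta,\qquad e^{-\Lambda\gamma/4}\le\eta,\qquad m^2\eta\le e^{-s},\qquad 2m\eta\le\varepsilon.\tag{2}$$
For $j\ge1$, a star is *$j$-large* if its cost exceeds $d_{j-1}/4$, and *$j$-small* otherwise. The algorithm is as follows; all random choices are independent.

1. Put each star $S$ in $R_1$ with probability $\min\{1,sx_S\}$, and in $R_2$ with probability $\min\{1,(t-s)x_S\}$. Let $R=R_1\cup R_2$.
2. Set $w(uv)=0$ if $uv$ is an edge of a star in $R$. Otherwise let $w(uv)$ be the least cost of an edge $uv\in E$, or $\infty$ if there is none.
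3. For $j=0,\dots,m$, run *phase* $j$, which consists of $d_j$ rounds with token set $T_j$. Here $T_0=V$. For $j\ge1$, the set $T_j$ consists of the tails of the $j$-large stars of $R$, together with a fresh random set $F_j$. Each node $u$ is put in $F_j$ with probability $\min\{1,\Lambda q(\{u\})/d_{j-1}\}$.
4. Apply Lemma 2.3, and output the set $I$ of edges of $E$ corresponding to the pairs found.

There are $O(n)$ rounds, so the algorithm is polynomial. Let $\nu_j$ be the number of sources at the start of phase $j$. By Lemmas 2.2 and 2.3,
$$\mathbb E\,p(I)\le tn+\sum_{j=0}^m d_j\,\mathbb E\,\nu_j.\tag{3}$$

**Definition 3.1.** Consider the start of phase $j$. A node $v$ is *alive* in phase $j$ if it is served or $A(v)$ meets $T_j$. For $j\ge1$, an open node $v$ is *rich* in phase $j$ if the $j$-large stars with a head in $A(v)$ have mass at least $1-\gamma$, and *poor* otherwise.

**Lemma 3.1.** *Fix $v$ and $j\ge1$, and let $A(v)$ refer to the start of phase $j$.*

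(i) *With probability at most $\eta$, the node $v$ is rich and $A(v)$ contains no tail of a $j$-large star of $R$.*

(ii) *Given any outcome of $R_2$, with probability at most $e^{1-s}$ the node $v$ is rich and $A(v)$ contains no tail of a $j$-large star of $R_1$.*

*Proof.* For (i), define a *shadow run* of phases $0,\dots,j-1$. It uses the same sets $F_1,\dots,F_{j-1}$, but the $j$-large stars are removed from $R$. The shadow run is independent of which $j$-large stars were sampled.

Suppose that the event occurs, and let $A=A(v)$. No removed star has its tail in $A$. None has a head in $A$ either, since it would then cover $A$. By Lemma 2.5, the shadow run ends with the same set $A(v)$.

So the event implies that $v$ is rich in the shadow run, and that no $j$-large star with a head in its shadow set was sampled. Given the shadow run, this has probability at most $e^{-t(1-\gamma)}\le\eta$.

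For (ii), remove the $j$-large stars from $R_1$ only. The same argument gives the bound $e^{-s(1-\gamma)}=e^{1-s}$. □

Suppose that $v$ is alive in phase $j-1$ and poor in phase $j$. Let $d=d_{j-1}$, and let $B_1\subseteq\dots\subseteq B_d\subseteq A(v)$ be the chain that Lemma 2.4 gives for phase $j-1$. Each $B_i$ is entered by mass at least 1, of which less than $1-\gamma$ is $j$-large. Together with Lemma 2.4(i), this gives the following.

> $(*)$ For $i\le3d/4$, the $j$-small stars entering $B_i$ have mass at least $\gamma$, and their tails lie in $A(v)$.

**Lemma 3.2.** *A given node fails to be alive in phase $j$ with probability at most $2j\eta$. The output serves it with probability at least $1-\varepsilon$.*

*Proof.* Every node is alive in phase 0. Suppose that $v$ is alive in phase $j-1$ but not in phase $j$. The case that $v$ is rich has probability at most $\eta$, by Lemma 3.1(i).

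If $v$ is poor, then $q(A(v))\ge3\gamma d/4$ by $(*)$ and Lemma 2.4(ii). The set $F_j$ is independent of the earlier phases, so it misses $A(v)$ with probability at most $e^{-3\Lambda\gamma/4}\le\eta$. The first statement follows.

A node that is alive in phase $m$ is served at its end. Otherwise Lemma 2.4 gives a chain of length $d_m$, and summing the constraints of (1) along it yields $d_m\le q(V)\le n$, which is false. Finally, $2m\eta\le\varepsilon$ by (2). □

It remains to bound the number of sources. The next lemma is the step that avoids paying $q(V)$ in every phase.

**Definition 3.2.** Let $j\ge1$ and let $K$ be a class at the start of phase $j$. The pair $(K,j)$ is *full* if some $v\in K$ is alive in phase $j-1$, is poor in phase $j$, and satisfies $q(A(v)\setminus K)<\gamma d_{j-1}/4$.

**Lemma 3.3.** *For every outcome of the random choices, $\sum_{(K,j)\text{ full}}d_{j-1}\le4n/\gamma$.*

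*Proof.* By Fact 2.1, a class is either contained in a given class of a later phase or disjoint from it. We arrange the full pairs in a forest. The parent of $(K',j')$ is the full pair $(K,j)$ with $K\supseteq K'$ and with the least $j>j'$, if there is one.

Say that a star *belongs* to $(K,j)$ if it is $j$-small and its tail is in $K$. It then belongs to all ancestors of $(K,j)$, and all pairs to which it belongs lie on one path of the forest. Call a star *new* at a pair if it belongs to that pair but to none of its children. Each star is new at most once.

Fix a full pair $(K,j)$, with $v$, $d=d_{j-1}$ and the chain $B_i$ as in $(*)$. Let $\mu_i$ be the mass of the stars that belong to $(K,j)$ and enter $B_i$. By Lemma 2.4(ii), stars with tails in $A(v)\setminus K$ contribute less than $\gamma d/4$ in total to the masses in $(*)$. Hence
$$\sum_{i\le3d/4}\min\{\mu_i,\gamma\}\ \ge\ \frac{3\gamma d}4-\frac{\gamma d}4\ =\ \frac{\gamma d}2.$$

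Now consider a child $(K',j')$. Since $j'\le j-1$, each $B_i$ contains all of $K'$ or none of it, by Fact 2.1. Suppose that a star belonging to this child enters $B_i$, where $i\le3d/4$. Its cost is at most $d_{j'-1}/4$. By Lemma 2.4(i), the first index $b$ with $K'\subseteq B_b$ exists and satisfies $i<b\le i+d_{j'-1}/4$.

So all stars belonging to this child together affect at most $d_{j'-1}/4$ terms of the sum, and each term is at most $\gamma$. Only new stars contribute to the terms that no child affects. Using Lemma 2.4(ii) for the new stars, we obtain
$$\frac{\gamma d_{j-1}}2\ \le\sum_{S\text{ new at }(K,j)}c(S)x_S\ +\ \frac\gamma4\sum_{\text{children }(K',j')}d_{j'-1}.$$

Sum this inequality over all full pairs, and let $\Sigma$ be the sum in the statement. Each pair has at most one parent, so $\gamma\Sigma/2\le n+\gamma\Sigma/4$. □

**Lemma 3.4.** $\sum_{j=0}^m d_j\,\mathbb E\,\nu_j=O(sn)$.

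*Proof.* Phase 0 contributes at most $4n$. For the other phases we use two estimates:
$$\sum_{j:\ S\text{ is }j\text{-large}}d_j\le16\,c(S)\quad\text{for every star }S,\qquad\qquad d_j\,\mathbb E|F_j|\le2\Lambda n.\tag{4}$$

Let $A$ be a source at the start of phase $j\ge1$, with class $K$. Represent it by a token $z\in K$, chosen to be the tail of a $j$-large star of $R$ if possible. We assign $A$ to the first case below that applies, and bound the total expected contribution of each case.

*Case 1: $A$ contains the tail of a $j$-large star of $R_1$.* Distinct sources share no token, so by (4) the contribution is at most $16sn$.

*Case 2: $z$ is rich and is the tail of a $j$-large star of $R_2$.* By Lemma 3.1(ii) and (4), the contribution is at most $16tn\,e^{1-s}$.

*Case 3: $z$ is rich, or $z$ was not alive in phase $j-1$.* A tail of a $j$-large star of $R$ is a token in phase $j-1$, and hence alive in that phase. As Cases 1 and 2 do not apply, $A$ contains no such tail, and $z\in F_j$.

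For a fixed $z$, consider the event that $z$ was not alive in phase $j-1$, or is rich with no such tail in $A(z)$. It has probability at most $2m\eta$ by Lemmas 3.1(i) and 3.2, and it is independent of $F_j$. So the contribution is at most $m\cdot2\Lambda n\cdot2m\eta\le4\Lambda e^{-s}n$.

*Case 4: $q(A\setminus K)\ge\gamma d_{j-1}/4$.* Since $A$ is a source, $F_j$ misses $A\setminus K$. Given $R$ and the earlier phases, this has probability at most $e^{-\Lambda\gamma/4}\le\eta$, independently of whether $z\in F_j$. By (4), the contribution is at most
$$\eta\sum_{j\ge1}d_j\,\mathbb E|T_j|\le\eta\,(16t+2\Lambda m)\,n.$$

*Case 5: none of the above.* Then $(K,j)$ is full. Since $d_j=2d_{j-1}$, Lemma 3.3 bounds the contribution by $8sn$.

Both $t$ and $\Lambda$ are polynomial in $s$, so by (2), Cases 2–4 contribute $O(n)$. □

By (3) and Lemma 3.4, the expected power is $(s^2+O(s))\,n$. With Lemma 3.2, this proves part (i) of Theorem 1.3.

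For part (ii), apply part (i) with $\varepsilon/L$ in place of $\varepsilon$. This increases $L$ by at most $\ln L$. Let $M$ be the resulting bound on the expected power. By Markov's inequality, more than $\varepsilon n$ nodes are unserved with probability at most $1/L$. The power exceeds $(1+4/\sqrt L)M$ with probability at most $(1+4/\sqrt L)^{-1}$.

Since $L\ge2$, both events are avoided with probability $\Omega(1/\sqrt L)$. Both can be tested in polynomial time, so we repeat until neither occurs. The proof of Theorem 1.3 is complete.

## 4. Proof of Theorem 1.1

Let $\mathcal F$ consist of the non-empty sets $X\subseteq V-r$ entered by exactly $\ell$ edges of $G_0$. This family is intersecting, and Assumption 1 can be implemented by a maximum flow computation; see [7] and [15, Section 4]. By Menger's Theorem, $I$ serves a node $v\ne r$ if and only if $G_0+I$ has $\ell+1$ edge-disjoint $rv$-paths. So Theorem 1.3(ii) gives the statement for outconnectivity.

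For edge-connectivity, fix any node $r$ and compute $I$ as above. Then compute a min-power set $I'$ such that every other node has $\ell+1$ edge-disjoint paths to $r$ in $G_0+I'$. This takes polynomial time by [15, Proposition 4.3]. A solution to the edge-connectivity problem is feasible for both rooted problems, so
$$p(I\cup I')\le(L+O(\sqrt L)+1)\cdot\mathsf{opt}.$$

Let $v$ be served by $I$, and let $X\neq V$ contain $v$. Then at least $\ell+1$ edges enter $X$: this is ensured by $I$ if $r\notin X$, and by $I'$ if $r\in X$. By Menger's Theorem, $v$ is reached by $\ell+1$ edge-disjoint paths from every other node. □

**Remark.** For broadcast, $\mathsf{opt}^*$ is the least energy per packet when relays may use network coding [14]. Plain forwarding may need $\Omega(\ln n)$ times as much, by the integrality gap of Set-Cover.

Theorem 1.3(i) shows that coding at the root alone loses only a factor $O(\ln\ln n)$. Encode $k\ge\ln n$ packets into $40k$ packets, any $k$ of which determine the message. Forward each along an independent sample with $\varepsilon=1/2$. By Chernoff's bound, all nodes can decode with probability at least $1-1/n$.

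## 5. Proof of Theorem 1.2

Dinur and Steurer [5, Corollary 1.5] proved that for every $\zeta>0$ it is NP-hard to approximate Set-Cover within $(1-\zeta)\ln N$, where $N$ is the size of the instance. We show that an algorithm as in the theorem would achieve such a ratio in randomized quasi-polynomial time.

Take a Set-Cover instance of large size $N$, with optimum $k$. Let $b$ be a large constant, and put
$$h=\lceil(\ln N)^b\rceil,\qquad n=N^{2h},\qquad\rho=\kappa'\ln\ln n,\qquad\theta=2\varepsilon(\ln h)/h.$$

**Lemma 5.1.** *Given a non-empty set $W$ of elements, one can find in time $n^{O(1)}$, with high probability, at most $(1+o(1))\rho k/(1-\varepsilon)$ sets that cover all but a $\theta$ fraction of $W$.*

*Proof.* Let $D=|W|$. Create a node for each string over $W$ of length at most $h$; the empty string is the root. For every string $\sigma$ of length $i<h$ and every set $Q$ of the instance, add:

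- a node $(\sigma,Q)$, and an edge of cost zero from $\sigma$ to it;
- an edge of cost $D^{-i}$ from $(\sigma,Q)$ to the string $\sigma y$, for each $y\in Q\cap W$.

So far there are at most $(2h+1)N^h$ nodes. Attach equally many pendant nodes to all strings of length $h$, by edges of cost zero, taking as many as possible without exceeding $n$ nodes. Attach the remaining fewer than $D^h$ nodes to the root in the same way. The pendant nodes of strings of length $h$ form a $1-o(1)$ fraction of all $n$ nodes.

Using an optimal cover at every string shows that $\mathsf{opt}\le hk$. Run the assumed algorithm repeatedly, and keep the cheapest output that leaves at most $\varepsilon n$ nodes unreachable. With high probability this is an edge set $I$ with $p(I)\le\rho hk$.

Let $\alpha_i$ be the fraction of strings of length $i$ that $I$ reaches. Then
$$1=\alpha_0\ge\dots\ge\alpha_h\ge1-(1+o(1))\varepsilon.$$

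Give each reached string $\sigma$ of length $i<h$ the weight $D^{-i}$. The total weight is at least $h\alpha_h$. Let $\mathcal Q_\sigma$ consist of the sets $Q$ for which an edge of $I$ leaves $(\sigma,Q)$. Let $g_\sigma$ be the fraction of $W$ that $\mathcal Q_\sigma$ does not cover.

A string $\sigma y$ is reached only if $\sigma$ is reached and $\mathcal Q_\sigma$ covers $y$. Hence, summing over the reached strings of length less than $h$,
$$\sum_\sigma D^{-|\sigma|}g_\sigma\le\sum_{i<h}(\alpha_i-\alpha_{i+1})\le2\varepsilon,\qquad\qquad\sum_\sigma D^{-|\sigma|}\,|\mathcal Q_\sigma|\le p(I)\le\rho hk.$$

By the first inequality, the strings with $g_\sigma>\theta$ have weight at most $h/\ln h$. So those with $g_\sigma\le\theta$ have weight at least $(1-o(1))(1-\varepsilon)h$. By the second inequality, the smallest family $\mathcal Q_\sigma$ among them is as required. □

Apply Lemma 5.1 repeatedly to the uncovered elements. After at most $1+\ln N/\ln(1/\theta)$ applications, none remain. Put $a=0$ if $\varepsilon$ is a constant. Since $\ln\ln n=(b+1+o(1))\ln\ln N$, we have
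$$\ln(1/\theta)=\Big(a+\frac b{b+1}+o(1)\Big)\ln\ln n=o(\ln N).$$
The resulting cover therefore has approximation ratio at most
$$(1+o(1))\cdot\frac{\kappa'}{(1-\varepsilon)\big(a+\frac b{b+1}\big)}\cdot\ln N.$$

In both cases of the theorem, $(1-\varepsilon)(1+a)$ tends to $\kappa>\kappa'$. So for a sufficiently large constant $b$, this ratio is at most $(1-\zeta)\ln N$ for some constant $\zeta>0$. The running time is $n^{O(1)}=N^{\mathrm{polylog}\,N}$. The proof of Theorem 1.2 is complete. □

## References

[1] A. Belgi, Z. Nutov, Superpolylogarithmic hardness and approximation algorithms for directed Steiner tree and node-weighted group Steiner tree, arXiv:2612.31515, 2026.

[2] G. Calinescu, S. Kapoor, A. Olshevsky, A. Zelikovsky, Network lifetime and power assignment in ad hoc wireless networks, in: ESA, 2003, pp. 114–126.

[3] C.-H. Chan, B. Laekhanukit, H.-T. Wei, Y. Zhang, Polylogarithmic approximation algorithm for k-connected directed Steiner tree on quasi-bipartite graphs, arXiv:1911.09150, 2019.

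[4] G. D'Angelo, E. Delfaraz, An approximation algorithm for the connected maximum coverage problem in directed graphs, arXiv:2504.07725, 2025.

[5] I. Dinur, D. Steurer, Analytical approach to parallel repetition, in: STOC, 2014; arXiv:1305.1979.

[6] J. Edmonds, Optimum branchings, Journal of Research of the National Bureau of Standards 71B (1967) 233–240.

[7] A. Frank, Increasing the rooted-connectivity of a digraph by one, Mathematical Programming 84 (1999) 565–576.

[8] Z. Friggstad, J. Könemann, M. Shadravan, A logarithmic integrality gap bound for directed Steiner tree in quasi-bipartite graphs, arXiv:1604.08132, 2016.

[9] M. Grötschel, L. Lovász, A. Schrijver, Geometric Algorithms and Combinatorial Optimization, Springer, 1988.

[10] S. Guha, S. Khuller, Improved methods for approximating node weighted Steiner trees and connected dominating sets, Information and Computation 150 (1999) 57–74.

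[11] E. Halperin, R. Krauthgamer, Polylogarithmic inapproximability, in: STOC, 2003.

[12] S. Khuller, M. Purohit, K. Sarpatwar, Analyzing the optimal neighborhood: algorithms for budgeted and partial connected dominating set problems, in: SODA, 2014.

[13] P.N. Klein, R. Ravi, A nearly best-possible approximation algorithm for node-weighted Steiner trees, Journal of Algorithms 19 (1995) 104–115.

[14] D.S. Lun, N. Ratnakar, M. Médard, R. Koetter, D.R. Karger, T. Ho, E. Ahmed, F. Zhao, Minimum-cost multicast over coded packet networks, arXiv:cs/0503064, 2005.

[15] Z. Nutov, Approximating minimum power covers of intersecting families and directed edge-connectivity problems, Theoretical Computer Science 411 (2010) 2502–2512.
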